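# Sharp Hölder exponents for the singular value bound on the distance to a prescribed spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take an $n\times n$ matrix $A$ with $\|A\|_2\le1$ and a list $\Lambda$ of $k$ numbers in the unit disc, $2\le k\le n$. Let $\rho$ be the spectral norm distance from $A$ to the matrices having $\Lambda$ in their spectrum. Kokabifar, Loghmani and Karbassi (2014) bound $\rho$ from below by a maximized singular value $\alpha$, with equality under two qualifications. We study what $\alpha$ says about $\rho$ without them. For $k=n$ we prove $\rho\le c_k\alpha^{1/(k-1)}$. If in addition the prescribed numbers coincide, then $\rho\le c\,\alpha^{2/k}$ with an absolute constant. Both exponents are optimal. They persist for $k<n$ when $n-k$ eigenvalues of $A$ stay away from $\Lambda$. Without that assumption we prove $\rho\le c_k\alpha^{1/k}$.

## 1 Introduction

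Let $A\in\mathbb C^{n\times n}$. Write $\|\cdot\|$ for the spectral norm and $s_{-j}$ for the $j$th smallest singular value. Malyshev [10] showed that the distance from $A$ to the matrices with $\lambda$ as a multiple eigenvalue equals
$$\max_{\gamma\ge0}\ s_{-2}\begin{bmatrix}A-\lambda I&\gamma I\\0&A-\lambda I\end{bmatrix}.$$
Gracia [3] and Lippert [8] solved the problem for two arbitrary eigenvalues. Ikramov and Nazari treated a triple eigenvalue, first under a condition on the maximizer [4], and later stated their formula for every matrix [5]. Mengi [11] considered higher multiplicities. General lists were studied by Lippert [9], by Kressner, Mengi, Nakić and Truhar [7], and by Kokabifar, Loghmani and Karbassi [6]. These works give a singular value lower bound, which is attained when the optimal singular value is simple and a further nondegeneracy condition holds. Section 6 of [7] suggests that such conditions may be unnecessary. On the other hand, Lippert [8, 9] had found that the method need not produce an optimal perturbation for three or more eigenvalues. Our subject is the size of this failure. We know of no earlier determination of it.

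Fix a list $\Lambda=(\lambda_1,\dots,\lambda_k)$, $2\le k\le n$, with repetitions allowed, and put $p(z)=\prod(z-\lambda_i)$. Let $\mathcal M_k$ be the set of $n\times n$ matrices whose characteristic polynomial is divisible by $p$, and let $\rho$ be the distance from $A$ to $\mathcal M_k$. Call a $j\times j$ matrix $C$ *admissible* if its characteristic polynomial divides $p$. On $\mathbb C^{n\times j}$ with the Frobenius norm, define $L_{A,C}X=AX-XC$, and set
$$\alpha_j=\sup_{C\ \text{admissible},\ j\times j}s_{-j}(L_{A,C}),\qquad \alpha=\max_{1\le j\le k}\alpha_j .$$
This formulation is that of [7]. When $C$ is put in Schur form, $L_{A,C}$ becomes the block triangular matrix $Q_A(\gamma)$ of [6] for a sublist of $\Lambda$. Thus $\alpha\le\rho$ is the lower bound of [6, Section 2], optimized over all parameters and sublists.

Call $(A,\Lambda)$ *normalized* if $\|A\|\le1$ and all $|\lambda_i|\le1$. For $d>0$, call it *$d$-separated* if at most $k$ eigenvalues of $A$ lie at distance less than $d$ from $\Lambda$. Separation is automatic when $k=n$. For normalized pairs we prove the following.

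| Assumption | Estimate | $c$ depends on |
|---|---|---|
| none | $\rho\le c\,\alpha^{1/k}$ | $k$ |
| $d$-separated | $\rho\le c\,\alpha^{1/(k-1)}$ | $n,d$ |
| $d$-separated, largest multiplicity in $\Lambda$ is $m\ge2$ | $\rho\le c\,\alpha^{2/m}$ | $n,d,\Lambda$ |
| $k=n$, all $\lambda_i$ equal | $\rho\le c\,\alpha^{2/k}$ | nothing |

The last three exponents cannot be increased. One of the extremal families also contradicts the unconditional formula stated in [5].

Two standard facts are used throughout. First, $s_{-j}(L)\le\varepsilon$ exactly when $\|LX\|_F\le\varepsilon\|X\|_F$ on some $j$-dimensional subspace. Second, changing the diagonal of a Schur form gives:

**(S)** If $k$ eigenvalues of $A+\Delta$ can be paired with the members of $\Lambda$ at distances at most $r$, then $\rho\le\|\Delta\|+r$.

## 2 Lower bounds for the gap

Let $N_r$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere. In both families below, the distance is detected by a trace. For $k=n$ this is the inequality
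$$\rho\ge\frac1n\Big|\operatorname{tr}A-\sum\lambda_i\Big|.\tag{1}$$
For $k<n$ we use a local version.

**Lemma 2.1.** *Let $A_\tau\to A_0$ as $\tau\to0^+$. Let a circle $\Gamma$ avoid the spectrum of $A_0$ and enclose exactly $m$ eigenvalues of $A_0$ and $m$ members of $\Lambda$, where $\Lambda$ may depend on $\tau$. Suppose that the sum of these members differs from the sum of the eigenvalues of $A_\tau$ inside $\Gamma$ by at least a fixed positive multiple of $\tau$. Then $\rho\ge c\tau$ for some $c>0$ and all small $\tau$.*

**Proof.** Every $B$ in a small ball around $A_0$ has exactly $m$ eigenvalues inside $\Gamma$. Their sum is $\frac1{2\pi i}\oint_\Gamma z\operatorname{tr}(zI-B)^{-1}dz$, a Lipschitz function of $B$. For $B\in\mathcal M_k$ it equals the prescribed sum. Matrices outside the ball stay a fixed distance from $A_\tau$. $\square$

**Theorem 2.2.** *Let $A=N_{k-1}\oplus[0]\oplus I_{n-k}$ and $\Lambda=(0,\dots,0,\tau)$. For small $\tau>0$ we have $\alpha\le\tau^{k-1}$ and $\rho\ge c\tau$, with $c>0$ independent of $\tau$.*

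**Proof.** Suppose that an admissible $j\times j$ matrix $C$ has $j_0\ge1$ zero eigenvalues. Then $j\le j_0+1$. The row vectors $u$ with $uC^{k-1}=0$ form a space of dimension $j_0$, and $wC=0$ has a nonzero solution. The matrices with rows $u,uC,\dots,uC^{k-2},w,0,\dots,0$ lie in $\ker L_{A,C}$. Hence $s_{-j}(L_{A,C})=0$.

The only other admissible matrix is $[\tau]$. The vector $(1,\tau,\dots,\tau^{k-2},0,\dots,0)^T$ shows that $s_{-1}(A-\tau I)\le\tau^{k-1}$. Lemma 2.1 gives the bound on $\rho$. $\square$

The triangular forms show that $\alpha$ and $\rho$ change by at most $r$ when each $\lambda_i$ moves by at most $r$. So the same orders of magnitude occur for lists of distinct numbers.

In Theorem 2.2 the list varies. A fixed list requires a different family. For $m\ge2$ and $\omega=e^{2\pi i/m}$, define the $m\times m$ matrix
$$B_\tau=\big(\operatorname{diag}(\tau\omega,\dots,\tau\omega^{m-1})+N_{m-1}\big)\oplus[0].$$
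Its trace is $-\tau$.

**Lemma 2.3.** *If $0<\tau\le\frac14$ and $C$ is a nilpotent $j\times j$ matrix with $j\le m$, then*
$$s_{-j}(L_{B_\tau,C})\le\tfrac43(\tau+2\tau^2)^{m/2}.$$

**Proof.** The block $[0]$ contributes a null vector, which settles $j=1$. For $j\ge2$ we need $j-1$ further dimensions from the first block.

For a row vector $u\in\mathbb C^j$, put
$$x_0=u,\qquad x_{i+1}=x_i(C-\tau\omega^iI)\quad(0\le i<m).$$
Then $x_m=u(C^m-\tau^mI)=-\tau^mu$. Let $X_u$ have the rows $x_1,\dots,x_{m-1},0$. The only nonzero row of $L_{B_\tau,C}X_u$ is $-x_m$, so
$$\|L_{B_\tau,C}X_u\|_F=\tau^m\|u\|.$$
Let $\eta$ be the second smallest singular value of the map $u\mapsto X_u$. Provided that $\eta>0$, we obtain $s_{-j}(L_{B_\tau,C})\le\tau^m/\eta$.

To bound $\eta$, introduce the Hilbert norm $|u|^2=\|u\|^2+\|X_u\|_F^2$, and let $Y=C-\tau I$. We have $x_iY=x_{i+1}+\tau(\omega^i-1)x_i$, and the last term vanishes for $i=0$. Therefore
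$$|uY|\le\big(\|X_u\|_F^2+\tau^{2m}\|u\|^2\big)^{1/2}+2\tau\|X_u\|_F .$$
In the new norm, all singular values of $Y$ are thus at most $1+2\tau$, and two of them are at most $(1+2\tau)\eta+\tau^m$. The product of the singular values is $|\det Y|=\tau^j$ in every Hilbert norm. Hence
$$(1+2\tau)\eta+\tau^m\ge(1+2\tau)\Big(\frac{\tau}{1+2\tau}\Big)^{j/2}\ge(1+2\tau)\Big(\frac{\tau}{1+2\tau}\Big)^{m/2}.$$
The ratio of $\tau^m$ to the last expression is $\tau(\tau+2\tau^2)^{m/2-1}\le\frac14$. So $\eta\ge\frac34(\tau/(1+2\tau))^{m/2}$, and the claim follows. $\square$

**Theorem 2.4.** *Fix $n\ge k$ and a list $\Lambda$ in the open unit disc containing a value $\lambda$ exactly $m\ge2$ times. There are $c,d>0$ and normalized $d$-separated pairs $(A_\tau,\Lambda)$ with $\rho\ge c\tau$ and $\alpha=O(\tau^{m/2})$ as $\tau\to0^+$.*

**Proof.** Let $\Theta$ be the diagonal matrix of the other members of $\Lambda$, and put
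$$A_\tau=\Big(\lambda I+\tfrac{1-|\lambda|}2B_\tau\Big)\oplus\Theta\oplus I_{n-k}.$$
Lemma 2.1 gives $\rho\ge c\tau$.

Let $C$ be an admissible $j\times j$ matrix with $j_0$ eigenvalues equal to $\lambda$. The block $\Theta$ contributes at least $j-j_0$ independent null vectors of $L_{A_\tau,C}$, since each diagonal entry that is an eigenvalue of $C$ contributes one. In the first block, restrict the rows of $X$ to the left generalized eigenspace of $C$ for $\lambda$. Lemma 2.3, after scaling, supplies the other $j_0$ dimensions. $\square$

## 3 Properties of the small singular values and their singular vectors

From now on $(A,\Lambda)$ is normalized, and $\varepsilon>0$ satisfies

**(H)** $\quad s_{-j}(L_{A,C})\le\varepsilon$ for every $j$ and every admissible $j\times j$ matrix $C$ with $\|C\|\le4$.

Every $\varepsilon>\alpha$ has this property. The first lemma relates (H) to the familiar lower bounds that count eigenvalues in components of a pseudospectrum (see [1]).

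**Lemma 3.1.** *Let an open disc $\mathcal D\subset\{|z|\le4\}$ contain $j$ members of $\Lambda$. If $s_{-1}(A-zI)>\varepsilon$ on $\partial\mathcal D$, then $A$ has at least $j$ eigenvalues in $\mathcal D$.*

**Proof.** Let $\mu$ be the centre of $\mathcal D$, and let $\sigma>\varepsilon$ be the minimum of $s_{-1}(A-zI)$ on $\partial\mathcal D$. Let $H\subset L^2(\partial\mathcal D)$ be the closed span of the negative powers of $z-\mu$, with orthogonal projection $\Pi$. On $H^n$ consider the Toeplitz operator $\mathcal T\xi=\Pi((A-zI)\xi)$.

Multiplication by $A-zI$ preserves $(H^n)^\perp$. Hence $\xi\mapsto\Pi((A-zI)^{-1}\xi)$ is a right inverse of $\mathcal T$, of norm at most $1/\sigma$. It follows that
$$\|\mathcal T\xi\|\ge\sigma\|\xi\|\qquad\text{for }\xi\perp\ker\mathcal T.$$
The kernel consists of the functions $(A-zI)^{-1}u$, $u\in\mathbb C^n$, that have no pole outside $\mathcal D$. Its dimension is therefore the number of eigenvalues of $A$ in $\mathcal D$.

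Let $p_1$ be the monic factor of $p$ whose zeros are the $j$ members in $\mathcal D$. On $H_1=\{f/p_1:\deg f<j\}\subset H$, the map $\xi\mapsto\Pi(z\xi)$ multiplies $f$ by $z$ modulo $p_1$. It has characteristic polynomial $p_1$ and norm at most $4$. In an orthonormal basis of $H_1$, the restriction of $\mathcal T$ to $H_1^n$ is thus an operator $L_{A,C}$ covered by (H). So $\|\mathcal T\xi\|\le\varepsilon\|\xi\|$ on a $j$-dimensional subspace. This subspace meets $(\ker\mathcal T)^\perp$ only in $0$, whence $\dim\ker\mathcal T\ge j$. $\square$

The next lemma is the main tool: a perturbation of size $\varepsilon$ reduces a residual to size $\varepsilon^2$. The perturbation is a regularized form of the pseudoinverse construction in [10, 6]. Put $Z=\operatorname{diag}(\lambda_1,\dots,\lambda_k)+N_k^T$ and
$$K_v=\Big[\,v,\ (A-\lambda_1I)v,\ \dots,\ \prod_{i<k}(A-\lambda_iI)\,v\,\Big],$$
so that $AK_v-K_vZ=p(A)v\,e_k^T$.

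In this lemma and in Section 4.3, $x\lesssim y$ and $x=O(y)$ mean $\|x\|\le c^ky$ with an absolute constant $c$. In Sections 4.1 and 4.2 the implied constant may be any function of $k$.

**Lemma 3.2.** *Let $k=n$ and $\varepsilon\le2^{-2k-1}$. For every unit vector $v$ there are a matrix $\Delta_v$ and a matrix $X$ with first column $v$ such that*
$$\|\Delta_v\|\le2\sqrt k\,\varepsilon,\qquad\|X-K_v\|\lesssim\varepsilon,\qquad\|(A+\Delta_v)X-XZ\|\lesssim\varepsilon^2 .$$
*Only the case $j=k$ of (H) is needed.*

**Proof.** Put $b=2^k$. For any $X$ with first column $u$, let $W=AX-XZ$. The columns satisfy $x_{i+1}=(A-\lambda_iI)x_i-w_i$, with $x_{k+1}=0$. Since $\|A-\lambda_iI\|\le2$,
$$\|X-K_u\|_F\le b\|W\|_F,\qquad\|p(A)u\|\le b\|W\|_F,\qquad\|K_u\|_F^2\le(b^2-1)\|u\|^2.\tag{2}$$

Suppose that an invertible matrix $T$ satisfies
$$\|T\|\,\|T^{-1}\|\le\frac1{2b\varepsilon},\qquad\|TZT^{-1}\|\le4.\tag{3}$$
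Apply (H) to $C=TZT^{-1}$, noting that $L_{A,C}(XT^{-1})=WT^{-1}$. By (2) and (3), there is a $k$-dimensional space of matrices $X$ on which
$$\|WT^{-1}\|_F\le\varepsilon\|XT^{-1}\|_F\le\varepsilon\|K_uT^{-1}\|_F+\tfrac12\|WT^{-1}\|_F .$$
On that space,
$$\|WT^{-1}\|_F\le2\varepsilon\|K_uT^{-1}\|_F.\tag{4}$$
If $u=0$, then (4) and (2) force $X=0$. So $X\mapsto u$ is injective there. Because $k=n$, *every* vector $u$ is the first column of some $X$ satisfying (4).

First take $T=I$. Then (2) and (4) give $\|p(A)\|\le\eta$, where $\eta=2b^2\varepsilon\le1$.

Next take $T=(K_v^*K_v+\eta^2I)^{1/2}$. We have $\|T\|\le b$, $\|T^{-1}\|\le1/\eta$ and $\|K_vT^{-1}\|\le1$. Moreover,
$$\|TZh\|\le\|K_vZh\|+\eta\|Zh\|\le\|K_vh\|+3\eta\|h\|\le4\|Th\|,$$
so (3) holds. Choose $X$ with first column $v$ satisfying (4), and put
$$E=WT^{-1},\qquad\Delta_v=-ET^{-1}K_v^* .$$
Then $\|\Delta_v\|\le\|E\|_F\le2\sqrt k\,\varepsilon$, and (2) gives $\|X-K_v\|\lesssim\varepsilon$. Finally, $W=ET^{-1}T^2=-\Delta_vK_v+\eta^2ET^{-1}$. Hence
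$$(A+\Delta_v)X-XZ=\Delta_v(X-K_v)+\eta^2ET^{-1}=O(\varepsilon^2).\qquad\square$$

## 4 Construction of the perturbations

By (S), we always have $\rho\le2$. In Sections 4.1 and 4.2 we may therefore assume that $\varepsilon$ is below any threshold depending only on $k$.

Those two sections use the same grouping of $\Lambda$. Given a small $t_0>0$, the pigeonhole principle provides $t=t_0(5k^2)^i$, with $0\le i\le\binom k2$, such that no distance between members of $\Lambda$ lies in $(t,5k^2t]$. Being at distance at most $t$ is then an equivalence relation on $\Lambda$, whose classes we call *clusters*.

Around one member of each cluster, draw the $k^2$ circles of radii $2t,4t,\dots,2k^2t$. Each of them encloses exactly that cluster. Discs belonging to different clusters are more than $t$ apart. For small $t_0$, all the discs lie in $|z|\le2$.

### 4.1 Any number of prescribed eigenvalues

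Take $t_0=\varepsilon^{1/k}$, so that $\varepsilon\le t^k$. Call a cluster *full* if its largest open disc contains at least as many eigenvalues of $A$ as the cluster has members. Select that many eigenvalues for each full cluster, $j$ in total. If $j=k$, then (S) gives $\rho\lesssim t$. Otherwise put $l=k-j$ and pass to a Schur form
$$A=\begin{bmatrix}A_1&*\\0&A_2\end{bmatrix}$$
in which $A_1$ carries the selected eigenvalues.

By Lemma 3.1, every circle of a cluster that is not full contains a point $z$ with $s_{-1}(A-zI)\le\varepsilon$. Choose one such point for each member of these clusters, on different circles. The resulting points $z_1,\dots,z_l$ are at distance at least $t$ from one another and from the spectrum of $A_1$. The adjugate formula gives $\|(A_1-z_iI)^{-1}\|\lesssim t^{-j}$.

Let $x=(x',x'')$ be a unit vector with $\|(A-z_iI)x\|\le\varepsilon$. Then $\|x'\|\lesssim t^{-j}(\varepsilon+\|x''\|)$. Since $\varepsilon t^{-j}\le t$ is small, $\|x''\|\gtrsim t^j$. Normalizing these vectors $x''$ yields a matrix $V$ with unit columns such that
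$$A_2V=V\operatorname{diag}(z_1,\dots,z_l)+E,\qquad\|E\|\lesssim\varepsilon t^{-j}.$$

The Lagrange polynomials $\ell_i$ for these nodes have coefficients $O(t^{1-l})$. Since $t^{1-l}\|E\|\lesssim t$, for every $h\in\mathbb C^l$ we get
$$\ell_i(A_2)Vh=h_iVe_i+O(t\|h\|).$$
Thus $\|h\|\lesssim t^{1-l}\|Vh\|$. So $V$ has full column rank, and its pseudoinverse satisfies $\|EV^\dagger\|\lesssim t$. The matrix $A_2-EV^\dagger$ has $z_1,\dots,z_l$ among its eigenvalues. Applying (S), we obtain the following result.

**Theorem 4.1.** *For a normalized pair satisfying (H), $\rho\le c_k\varepsilon^{1/k}$. In particular $\rho\le c_k\alpha^{1/k}$, with $c_k$ independent of $n$.*

This is the exponent one expects from the classical spectral variation bounds [2]. The next two constructions improve on it.

### 4.2 A prescribed spectrum

Let $k=n$, and apply Lemma 3.2 to each standard basis vector $v$.

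*Case 1. Some $v$ gives $s_{-1}(X)\ge\varepsilon$.* Then $XZX^{-1}\in\mathcal M_k$ and $\|A-XZX^{-1}\|\lesssim\varepsilon$.

*Case 2. Every $v$ gives $s_{-1}(X)<\varepsilon$.* Then $\|K_vh\|\lesssim\varepsilon$ for a unit vector $h$ depending on $v$. Equivalently,
$$\|f_v(A)v\|\lesssim\varepsilon,\qquad f_v(z)=\sum_{i=1}^kh_i\prod_{l<i}(z-\lambda_l).$$
The $h_i$ are divided differences of $f_v$, so Cauchy's formula gives $\max_{|w|\le2}|f_v(w)|\gtrsim1$.

Take $t_0=(q\varepsilon)^{1/(k-1)}$, with $q$ to be chosen depending only on $k$. The polynomials $f_v$ have at most $k(k-1)$ zeros in total. Hence each cluster has a circle at distance at least $t$ from all these zeros. For $z$ on this circle, $|w|\le2$ and any zero $\zeta$, we have $|w-\zeta|\le(5/t)|z-\zeta|$. Consequently
$$|f_v(z)|\gtrsim t^{k-1}\ge q\varepsilon.$$

Put $G=(zI-A)^{-1}$. The matrix $G(f_v(z)I-f_v(A))$ is a polynomial in $z$ and $A$, of norm $O(1)$. Therefore $f_v(z)Gv=Gf_v(A)v+O(1)$. Using all the basis vectors $v$, we find
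$$q\varepsilon\|G\|\le c(\varepsilon\|G\|+1),$$
where $c$ depends only on $k$. Choose $q>2c$. Then $\varepsilon\|G\|<1$ on each chosen circle. By Lemma 3.1 every cluster is full, and (S) gives $\rho\lesssim t$.

The two cases prove the next theorem.

**Theorem 4.2.** *For a normalized pair with $k=n$ satisfying (H), $\rho\le c_k\varepsilon^{1/(k-1)}$. In particular $\rho\le c_k\alpha^{1/(k-1)}$. By Theorem 2.2, no larger exponent is possible.*

### 4.3 One eigenvalue of full multiplicity

Let $k=n$ and $\Lambda=(0,\dots,0)$. Put $\delta=c_0^{-k}$, where $c_0$ is a sufficiently large absolute constant, and define $t$ by
$$\varepsilon=\delta\,t^{k/2}.$$
We will show that $\rho\le3t$. Since $\rho\le\|A\|\le1$, we may assume $t\le1$, and so $\varepsilon\le\delta$. As $Z^k=0$, Lemma 3.2 gives
$$\|(A+\Delta_v)^kv\|\lesssim\varepsilon^2\qquad\text{for every unit vector }v.\tag{5}$$
The difficulty is that $\Delta_v$ depends on $v$. A winding number will show that one suitable $\Delta_v$ makes all the eigenvalues small.

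*Step 1: an approximate factorization of $z^kI$.* For $|z|\le3$ put
$$P=zI-A,\qquad R=\sum_{l=0}^{k-1}z^lA^{k-1-l},$$
so that $RP=z^kI-A^k$. Fix $z$ and take a singular value decomposition $Pv_i=\sigma_iu_i$. Then $A^lv_i=z^lv_i+O(\sigma_i)$ for $l<k$. Expanding (5) to first order in $\Delta_{v_i}$ gives
$$g_i:=A^kv_i+R\Delta_{v_i}v_i=O(\varepsilon(\sigma_i+\varepsilon)).$$
Define matrices $E$ and $F$ by $Ev_i=\Delta_{v_i}v_i$ and $Fu_i=g_i/(\sigma_i+\varepsilon)$. Then $(A^k+RE-FP)v_i=\varepsilon g_i/(\sigma_i+\varepsilon)$, so
$$\|E\|\lesssim\varepsilon,\qquad\|F\|\lesssim\varepsilon,\qquad\|A^k+RE-FP\|\lesssim\varepsilon^2.\tag{6}$$

These conditions are convex in $(E,F)$. A pair chosen at $z$ also satisfies them near $z$, with doubled constants. A partition of unity therefore yields continuous functions $E(z),F(z)$ satisfying (6) on $|z|\le3$. With $D=P-E$,
$$(R+F)D=z^kI+O(\varepsilon^2).\tag{7}$$

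Let $\psi(z)=\det D(z)$. For $t\le|z|\le3$ we have $\varepsilon^2\le\delta^2|z|^k$, so (7) shows that $\psi(z)\ne0$. On $|z|=3$, the homotopy $\det(zI-\theta(A+E))$, $0\le\theta\le1$, has no zeros because $\|A+E\|\le2$. Hence $\psi$ has winding number $k$ on every circle $|z|=r$ with $t\le r\le3$.

*Step 2: choice of a vector and a circle.* Let $M=\max_{|z|\le2t}\|R(z)\|>0$. Choose a point $|z_0|\le2t$ and unit vectors $y,v$ such that $\beta(z)=y^*R(z)v$ satisfies $|\beta(z_0)|=M$. Put
$$A'=A+\Delta_v,\qquad\chi(z)=\det(zI-A').$$

We use the usual argument for a Cartan-type estimate. For each of the fewer than $2k$ zeros $\zeta$ of $\chi\beta$, let $\phi_\zeta(r)=\min\{1,|r-|\zeta||/t\}$. The mean of $\log\phi_\zeta$ over $[t,2t]$ is at least $-\log(2e)$. So there is $r\in[t,2t]$ with $\prod_\zeta\phi_\zeta(r)\ge(2e)^{-2k}$. On $|z|=r$,
$$|z-\zeta|\ge t\phi_\zeta(r),\qquad|z_0-\zeta|\le5|z-\zeta|/\phi_\zeta(r).$$
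Multiplying over the zeros gives
$$|\chi(z)|\gtrsim t^k,\qquad|\beta(z)|\gtrsim M\qquad(|z|=r).\tag{8}$$

*Step 3: comparison of $\chi$ and $\psi$.* Fix $z$ with $|z|=r$. Let $P',R'$ be defined like $P,R$ with $A'$ in place of $A$. Put
$$a=\|\operatorname{adj}D\|,\qquad\Sigma=|\chi|+|\psi|.$$
By (8), $\Sigma\gtrsim t^k$. Also $P'-D=O(\varepsilon)$ and $R'-R=O(\varepsilon)$. Since $|\det B|\le\|B\|^k$ and $\|\operatorname{adj}B\|\le\|B\|^{k-1}$ for every $k\times k$ matrix $B$, Cauchy's estimates give
$$\operatorname{adj}P'-\operatorname{adj}D=O(\varepsilon),\qquad|\chi-\psi|\lesssim\varepsilon a+\varepsilon^2.\tag{9}$$

Multiply (7) on the right by $\operatorname{adj}D$. By (5) we have $P'R'v=z^kv+O(\varepsilon^2)$, and we multiply this on the left by $\operatorname{adj}P'$. The results are
$$\psi\,(R+F)=z^k\operatorname{adj}D+O(\varepsilon^2a),\qquad\chi R'v=z^k(\operatorname{adj}P')v+O(\varepsilon^2(a+\varepsilon)).$$
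Since $\varepsilon^2=\delta^2t^k$, the error in the first relation can be absorbed, giving
$$t^ka\lesssim\Sigma\,(M+\varepsilon).\tag{10}$$
Now apply $y^*(\cdot)v$ to the first relation and $y^*$ to the second, and subtract. Using (8), (9) and $\varepsilon^2\le t^k\lesssim\Sigma$, we obtain
$$M\,|\chi-\psi|\lesssim\varepsilon\Sigma+\varepsilon^2a.\tag{11}$$

If $M\le t^{k/2}$, then (9) and (10) give $|\chi-\psi|\lesssim\delta\Sigma$. If $M>t^{k/2}$, then (11) and (10) give the same bound. So for large $c_0$,
$$|\chi-\psi|<|\chi|+|\psi|\qquad\text{on }|z|=r.$$
As in the symmetric form of Rouché's theorem, the segment from $\chi(z)$ to $\psi(z)$ avoids $0$. Hence $\chi$ also has winding number $k$, and all eigenvalues of $A'$ lie in $|z|<2t$. Finally $\|\Delta_v\|\le2\sqrt k\,\delta t^{k/2}\le t$, and (S) gives $\rho\le3t=3c_0^2\varepsilon^{2/k}$.

We collect this result, together with its translated and scaled form.

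**Theorem 4.3.** *There is an absolute constant $c$ with the following property. If $k=n$, $\|A\|\le1$, $\Lambda=(0,\dots,0)$ and (H) holds for $j=k$, then $\rho\le c\,\varepsilon^{2/k}$. Consequently, for every $k\times k$ matrix $A$ and $\Lambda=(\lambda,\dots,\lambda)$,*
$$\alpha_k\le\rho\le c\,\|A-\lambda I\|^{1-2/k}\,\alpha_k^{2/k}.$$
*By Lemma 2.3 and (1), the exponent $2/k$ cannot be increased, even if $\alpha_k$ is replaced by $\alpha$ and $c$ may depend on $k$.*

### 4.4 A separated part of the spectrum

**Theorem 4.4.** *Let $(A,\Lambda)$ be normalized and $d$-separated, and let $m$ be the largest multiplicity in $\Lambda$. Then*
$$\rho\le c(n,d)\,\alpha^{1/(k-1)},\qquad\rho\le c(n,d,\Lambda)\,\alpha^{\min\{1,\,2/m\}}.$$

**Proof.** Suppose that one estimate, with exponent $\theta$, fails. Then there are pairs $(A_\nu,\Lambda_\nu)\to(A_0,\Lambda_0)$ with $\rho_\nu>\nu\alpha_\nu^\theta$, where $\Lambda_\nu$ is constant in the second case. Since $\rho_\nu\le2$, we have $\alpha_\nu\to0$, and Theorem 4.1 gives $\rho_\nu\to0$. So $A_0$ has $\Lambda_0$ in its spectrum. By separation, its other eigenvalues are at distance at least $d$ from $\Lambda_0$.

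For large $\nu$, Riesz projections give matrices $S_\nu$, converging to an invertible matrix, with
$$S_\nu^{-1}A_\nu S_\nu=A_\nu'\oplus A_\nu''.$$
Here $A'_\nu$ is $k\times k$ and its spectrum tends to $\Lambda_0$. These similarities change $\rho$ and the singular values of $L_{A,C}$ by bounded factors.

Let $C$ range over the admissible matrices in a fixed bounded set. By compactness and disjointness of spectra, $s_{-1}(L_{A_\nu'',C})$ is bounded away from zero for large $\nu$. Thus $s_{-j}(L_{A_\nu',C})$ is at most a constant times $\alpha_\nu$. After a fixed rescaling, $(A_\nu',\Lambda_\nu)$ is normalized and satisfies (H) with $\varepsilon$ a constant multiple of $\alpha_\nu$. Theorem 4.2 now gives a contradiction in the first case.

In the second case, split $A'_\nu$ further into one block for each distinct value in $\Lambda$. For each block, repeat the argument with matrices $C$ having only that eigenvalue. Apply Theorem 4.3 to the blocks of size at least two. For a block of size one, the distance equals the singular value. Adding the resulting perturbations blockwise gives the contradiction. $\square$

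**Remark 4.5.** The families in Theorems 2.2 and 2.4 are $d$-separated for a fixed $d>0$. So for every $n\ge k$ and small $d$, the first exponent is optimal. The second is optimal for every fixed list in the open unit disc with $m\ge2$.

## 5 Conclusion

For a fully prescribed spectrum, or a separated part of one, the singular value bound controls the distance with the sharp exponent $1/(k-1)$ uniformly in the list. For a fixed list with largest multiplicity $m\ge2$, the sharp exponent is $2/m$. Both equal $1$ when $k=2$, in agreement with the exact formulas of [3, 8, 10].

For $k<n$ without separation, we have shown only that the best uniform exponent lies between $1/k$ and $1/(k-1)$. Whether separation can be removed from Theorem 4.4 remains open.

## 6 Applications and numerical examples

The numbers below are evaluations of (1) and Lemma 2.3, so they do not depend on numerical optimization.

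**A triple zero eigenvalue.** It is stated in [5] that $\rho=\alpha_3$ for $\Lambda=(0,0,0)$ and every matrix $A$. The following example shows that some qualification is necessary, which also answers the question raised in [7, Section 6].

**Example 6.1.** Let $\omega=e^{2\pi i/3}$ and
$$A=\begin{bmatrix}\tau\omega&1&0\\0&\tau\omega^2&0\\0&0&0\end{bmatrix}.$$
For $\tau=0.01$ we have $\rho>0.00333$ and $\alpha<0.00138$. As $\tau\to0$, the distance $\rho$ has order $\tau$. By Lemma 2.3 and Theorem 4.3, $\alpha$ has exact order $\tau^{3/2}$.

**Testing a matrix for nilpotency.** A tiny value of $\alpha$ does not certify that a matrix is nilpotent to working precision. For $k=n=m$, the matrix $B_{1/4}$ has norm at most $5/4$ and satisfies
$$\rho\ge\frac1{4k},\qquad\alpha\le\frac43\Big(\frac38\Big)^{k/2}.$$
At $k=80$ this gives $\rho>3\times10^{-3}$ and $\alpha<2\times10^{-17}$.

**The role of sublists.** The experiments reported in [6] suggest that computing $\alpha_k$ alone is usually enough. In Theorem 2.2, however, $\alpha_2=\dots=\alpha_k=0$ while $\rho>0$. So $\alpha$ cannot be replaced by $\alpha_k$ in Theorems 4.1 and 4.2.
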